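\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\OG}{\mathrm{O}}
\newcommand{\Cost}{{\mathcal C}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Spikes and Ramps on a Polynomial Background, Sparsity, and Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal that is a polynomial of degree less than $r$ apart from one
singularity has about $r\log_2 n$ nonzero coefficients out of $n$ in Alpert's
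multiwavelet basis. We ask whether another orthonormal basis can do better.
Our process adds a randomly located singularity of order $k\le r$ (a spike for
$k=0$, a step for $k=1$) to a Gaussian random polynomial. It is projected onto
the piecewise polynomials over $M=n/r$ cells, and the cost is the expected
number of nonzero coefficients.

We prove that:
1) for dyadic $M$, among bases in which each vector responds to an interval of
locations, the minimizers are exactly Alpert's bases;
2) every orthonormal basis costs at least $r\ln M$;
3) if $k\le r-2$, then bases with disconnected supports have a strictly smaller
leading constant than Alpert's as $M\to\infty$; and
4) the optimal coefficient of $\ln M$ is $(1+o(1))\,r$ as $r/(k+1)\to\infty$.
Thus, for backgrounds of high degree, locality costs asymptotically the factor
$1/\ln 2$. The same leading-order bounds hold in $\R^n$ for the generalized
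spike process plus a polynomial trend, for almost every jittered sampling grid.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper continues the study of the \emph{best sparsifying basis} (BSB) begun
by B\'enichou and Saito \cite{BS} and Saito \cite{SAITO}. They showed that the
standard basis is the BSB for a spike at a random location, with constant or
Gaussian amplitude. Their motivation was the observation that optimizing
sparsity or independence on natural images produces localized, wavelet-like
functions \cite{OF,BELL}. Saito closes \cite{SAITO} by asking for the BSB of
further simple processes, and mentions Meyer's ramp process.

A spike on a zero background gives no reason to use wavelets. That reason
appears when the singularity lies on a smooth background, because all but a few
basis vectors must then have vanishing moments. This is the usual example by
which the sparsity of wavelet expansions is explained. It is therefore a natural
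place to ask whether sparsity really \emph{selects} wavelets when all
orthonormal bases compete.

Let the background have degree less than $r$, and let the singularity have order
$k$, where $0\le k\le r$. We work with piecewise polynomials on $M$ cells, and
$\Cost_0$ denotes the expected number of nonzero coefficients. Let
$\Cost^\star(M)$ be its minimum over all orthonormal bases. Our results are as
follows.
\begin{itemize}
\item \emph{With locality, wavelets are exactly optimal.} Suppose $M\ge2$ is a
power of two and each basis vector responds to an interval of locations. Then
$\Cost_0\ge r(1+\log_2M)$, with equality precisely for Alpert's bases
(Theorem~\ref{thm:local}). Moreover, Alpert's basis minimizes the total length of
the $N$ longest supporting intervals, for every $N$, among all orthonormal bases
of $L^2[0,1]$. Here a function without $r$ vanishing moments is counted as having
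full support (Theorem~\ref{thm:major}).

\item \emph{Without locality, they are not optimal when $k\le r-2$.} In that
range $\limsup_M\Cost^\star(M)/\log_2M<r$ (Theorem~\ref{thm:three}). This already
covers a spike on a straight line and a step on a parabola.

\item \emph{The gain is determined for large $r$.} We always have
$\Cost^\star(M)\ge r\ln M$ (Theorem~\ref{thm:lower}). For every $\eta>0$, if
$r/(k+1)$ is large enough and then $M$ is large enough,
\[
 r\ln M\ \le\ \Cost^\star(M)\ \le\ (1+\eta)\,r\ln M
\]
(Theorem~\ref{thm:sharp}).

\item For $k=0$, the last two conclusions hold to leading order for ordinary
point samples on almost every jittered grid (Theorem~\ref{thm:sampled}). They
are then statements about the sparsest orthogonal matrix with $r$ prescribed
polynomial columns.
\end{itemize}
We do not determine the optimal constant for any fixed $r\ge2$. The cases
$k\ge r-1$ with $r\ge2$, which include the Gaussian version of Meyer's ramp, are
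settled only among local bases.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:measures}
defines the process and the measures of sparsity and locality.
Section~\ref{sec:review} reviews earlier work. The theorems are proved in
Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. One lemma is
proved in the Appendix.

\section{Notations and Terminology}
\label{sec:notation}
Let $P_s$ be the space of real polynomials of degree less than $s$, with
$P_0=\{0\}$. We fix $r\ge1$ and write $P=P_r$. Divide $[0,1]$ into $M\ge2$ equal
closed \emph{cells}. Let $V_M\subset L^2[0,1]$ consist of the functions that
agree with a member of $P$ inside each cell. Its dimension is $n=rM$, and our
dictionary is the set $\OG(n)$ of all its orthonormal bases $B=\{u_j\}$.

For a subspace $Z$, the orthogonal projection onto it is $\pi_Z$. The symbols
$\oplus$ and $\ominus$ denote orthogonal sums and complements. For an interval
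$I$ we put $P\one_I=\{p\one_I:p\in P\}$. Lebesgue measure is written $|\cdot|$,
and $H_m=1+1/2+\dots+1/m$. Implied constants may depend on every parameter
except $M$ and $n$.

\section{Sparsity vs.\ Locality}
\label{sec:measures}
\subsection{Sparsity}
Fix $0\le k\le r$. Let $Q$ be a standard Gaussian vector in $P$, let $g$ be a
standard normal variable, and let $\omega$ be uniform on $[0,1]$, all
independent. Our process $\bX$ is the projection onto $V_M$ of
\[
 Q+g\,\delta_\omega\quad(k=0),\qquad\text{or}\qquad
 Q(t)+g\,(t-\omega)^{k-1}\one_{t>\omega}\quad(k\ge1).
\]
Its coefficient on $u\in V_M$ is
$\langle \bX,u\rangle=\langle Q,u\rangle+g\,u^{[k]}(\omega)$, where
\[
 u^{[0]}=u,\qquad u^{[k]}(\omega)=\int_\omega^1(t-\omega)^{k-1}u(t)\,dt .
\]
For $(k,r)=(1,2)$ this is Meyer's ramp $t-\one_{t>\omega}$ with a Gaussian
offset, slope and jump. As in \cite{SAITO}, the costs are
\[
 \Cost_p(B)=\sum_jE|\langle\bX,u_j\rangle|^p\quad(0<p\le1),\qquad
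 \Cost_0(B)=\sum_j\Pr\{\langle\bX,u_j\rangle\ne0\},
\]
and a BSB is a minimizer over $\OG(n)$. We take $p=0$ unless stated otherwise.

Call $u$ a \emph{background vector} if it is not orthogonal to $P$. The
background vectors of a basis span a space containing $P$, so there are at least
$r$ of them. Define the \emph{active set} $S(u)$ to be $[0,1]$ for a background
vector. For any other $u$, let $S(u)$ be the union of the cells inside which
$u^{[k]}$ is not identically zero. Since $u^{[k]}$ is a polynomial in each cell,
\begin{equation}
\label{eq:cost}
 \Cost_0(B)=\sum_j|S(u_j)| .
\end{equation}

\begin{lem}
\label{lem:active}
The set $S(u)$ contains the support of $u$. Suppose that $u\perp P$ and
$u=\sum_av_a$, where $v_a\perp P_k$ is supported in an interval $J_a$ made of
cells. Then $S(u)\subset\bigcup_aJ_a$.
\end{lem}
\begin{proof}
The $k$th derivative of $u^{[k]}$ is a nonzero multiple of $u$. The moment
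conditions make $v_a^{[k]}$ vanish on both sides of $J_a$.
\end{proof}

\begin{rem}
By R\'enyi's theorem on information dimension \cite{RENYI}, quantizing the
coefficients with step $\Delta\to0$ gives marginal entropies whose sum is
$(\Cost_0(B)+o(1))\log(1/\Delta)$. So $\Cost_0$ is also the leading coefficient
of the transform coding rate, and of the quantized form of the statistical
dependence cost used in \cite{SAITO}.
\end{rem}

\subsection{Locality}
Let $I(u)=[0,1]$ if $u$ is a background vector. Otherwise let $I(u)$ be the
smallest closed interval containing the support of $u$. Put $\ell(u)=|I(u)|$.
These definitions apply to any nonzero $u\in L^2[0,1]$.

We call a basis of $V_M$ \emph{local} if all its active sets are intervals.
Lemma~\ref{lem:active} gives $S(u)\subset I(u)$, with equality when $S(u)$ is an
interval. Hence $\Cost_0(B)=\sum_j\ell(u_j)$ for a local basis. Locality places
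no restriction on the lengths, positions or overlaps of the intervals.

\section{Review of Previous Results}
\label{sec:review}
\subsection{Alpert's bases}
For a dyadic interval $I$ with halves $I'$ and $I''$, let
$W_I=(P\one_{I'}\oplus P\one_{I''})\ominus P\one_I$. This space has dimension
$r$, and each nonzero member has support exactly $I$. By an \emph{Alpert basis}
\cite{ALPERT} we mean an orthonormal basis of $V_2$ together with orthonormal
bases of the spaces $W_I$ with $|I|\le1/2$. For $M=2^J$, the vectors lying in
$V_M$ form a local basis of cost $r(1+J)$. The Haar basis is an example with
$r=1$.

The construction works for discrete and scattered data as well
\cite{ABCR,TW,HM}. We use it in the following form.

\begin{lem}[Alpert's construction]
\label{lem:alpert}
Let $\cH_1,\dots,\cH_K$ be spaces of dimension at most $s$, supported in
consecutive nonoverlapping intervals. Then $\{u\in\bigoplus_i\cH_i:u\perp P\}$
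has an orthonormal basis such that almost every point lies in at most
$s+r\lceil\log_2K\rceil$ of the intervals $I(u)$.
\end{lem}
\begin{proof}
For a block $J$ of consecutive indices, let $P^J$ be the projection of $P$ onto
$\bigoplus_{i\in J}\cH_i$. Start with bases of the spaces $\cH_i\ominus P^{\{i\}}$.
Then merge adjacent blocks in pairs for $\lceil\log_2K\rceil$ rounds. At each
merge add a basis of $(P^J\oplus P^{J'})\ominus P^{J\cup J'}$, which has at most
$r$ members.
\end{proof}

\subsection{Optimality results}
Daubechies \cite{DAUB} showed that $2r-1$ is the shortest support length of a
dyadic orthonormal wavelet with $r$ vanishing moments. This concerns bases
generated by one function. Comparisons with all orthonormal bases, as in
\cite{DONOHO,DVDD}, concern rates of approximation. Saito, Larson and B\'enichou
\cite{SLB} studied best bases for the ramp process experimentally. Pad and Unser
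\cite{PU} found numerically that the Haar basis is indistinguishable from the
least dependent basis for certain stable L\'evy processes.

The closest earlier result is due to Cheon and Shader \cite{CS1}. An $n\times n$
orthogonal matrix having a row without zeros has at least
$(\lfloor\log_2n\rfloor+3)n-2^{\lfloor\log_2n\rfloor+1}$ nonzero entries, and the
Haar matrix attains this for dyadic $n$. This settles $(k,r)=(0,1)$: for a spike
on a constant background, locality costs nothing. They also treated several full
columns \cite{CS2}. There the columns are chosen freely, and the count remains
$n\log_2n+O(n)$. For prescribed polynomial columns with $r\ge2$, we know of no
earlier lower bound of the order $rn\log n$, and of no construction that improves
on Alpert's leading constant.

\section{Spikes and Ramps on a Polynomial Background}
\label{sec:main}
\subsection{A rank inequality}
Say that $u$ \emph{sees} an interval if it is a background vector or does not
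vanish almost everywhere on that interval. All our lower bounds come from the
following fact.

\begin{lem}
\label{lem:rank}
Let $\{u_j\}$ be an orthonormal basis of $V_M$, and let $J_1,\dots,J_m$ be
distinct cells, $m\ge2$. Then at least $rm$ basis vectors see two or more of the
$J_i$. The same holds for a basis of $L^2[0,1]$ and disjoint intervals $J_i$.
\end{lem}
\begin{proof}
Let $Z$ be the closed span of those vectors, so that $P\subset Z$. Put
$E_i=\pi_Z(P\one_{J_i})$. For nonzero $p\in P$ we have
$\langle\pi_Z(p\one_{J_i}),p\rangle=\int_{J_i}p^2>0$. Hence $\dim E_i=r$.
If $f\in P\one_{J_i}$ and $f'\in P\one_{J_{i'}}$ with $i\ne i'$, then
\[
 0=\sum_j\langle f,u_j\rangle\langle f',u_j\rangle=\langle\pi_Zf,\pi_Zf'\rangle ,
\]
because only vectors seeing both intervals contribute. The $E_i$ are therefore
mutually orthogonal, and $\dim Z\ge rm$.
\end{proof}

\subsection{The BSB among local bases}
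We first apply Lemma~\ref{lem:rank} to equally spaced points.

\begin{thm}
\label{thm:major}
Let $\{u_j\}$ be an orthonormal basis of $L^2[0,1]$, and put $\ell_j=\ell(u_j)$.
For $0<h\le1$,
\begin{equation}
\label{eq:major}
 \sum_j(\ell_j-h)_+\ \ge\ r(1-h)+r\sum_{l\ge0}(1-2^lh)_+ ,
\end{equation}
with equality for Alpert bases. Consequently, for every $N$, Alpert bases
minimize the supremum of the sums of $N$ of the $\ell_j$. Inequality
\eqref{eq:major} also holds for bases of $V_M$ when $1/M\le h\le1$.
\end{thm}
\begin{proof}
Discard $r$ background vectors, and let $G(h)=\sum(\ell_j-h)_+$ over the
remaining ones. We claim that
\begin{equation}
\label{eq:step}
 G(h)\ge r(1-h)+G(2h).
\end{equation}
Take $x$ uniform in $(0,h)$, and consider the points of $x+h\mathbb Z$ in
$(0,1)$. Their number $m$ has mean $1/h$. An interval of length $\ell$ in $[0,1]$
contains at least two of them with probability $((\ell-h)_+-(\ell-2h)_+)/h$.
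So \eqref{eq:step} follows by taking expectations if at least $r(m-1)$ of the
remaining intervals $I(u_j)$ contain two points.

For $m=1$ there is nothing to show. In $V_M$ the points almost surely lie inside
distinct cells, and Lemma~\ref{lem:rank} applies. In $L^2[0,1]$, put
$h_*=\limsup_j\ell_j$. If $h>h_*$, apply the lemma to small neighborhoods of the
points. Only finitely many of the closed intervals $I(u_j)$ can meet two of these
neighborhoods. Once the neighborhoods are small enough, each such interval
contains two of the points. This proves \eqref{eq:step} for $h>h_*$.

Iterating \eqref{eq:step} gives $G(h)\ge G_A(h):=r\sum_{l\ge0}(1-2^lh)_+$, which
is \eqref{eq:major}. In $L^2[0,1]$ we have $G(h)=\infty$ for $h<h_*$. The case
$h=h_*$ follows because $G$ is nonincreasing and $G_A$ is continuous.

After the discard, an Alpert basis has $r2^l$ vectors of length $2^{-l}$ for
each $l\ge0$, so $G=G_A$. Finally, the supremum of the sums of $N$ lengths equals
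$\inf_{h>0}\{Nh+\sum_j(\ell_j-h)_+\}$.
\end{proof}

\begin{thm}
\label{thm:local}
Let $M=2^J$ and $0\le k\le r$. Every local basis satisfies
$\Cost_0(B)\ge r(1+\log_2M)$. Equality holds if and only if $B$ is an Alpert
basis.
\end{thm}
\begin{proof}
A nonzero function in $V_M$ supported on one cell is a background vector. Hence
all $\ell_j\ge2/M$. On $[1/M,2/M]$, both $G$ and $G_A$ are therefore affine with
slope $-r(M-1)$, and
\[
 G-G_A=\Cost_0(B)-r(1+J)\qquad\text{on that interval.}
\]
This proves the inequality. Suppose that equality holds. By \eqref{eq:step},
$(G-G_A)(h)\ge(G-G_A)(2h)\ge0$, so $G=G_A$ on $[1/M,1]$. Thus $B$ has the same
lengths, with multiplicity, as an Alpert basis.

Fix $1\le l\le J$ and $h=2^{-l}$. Let $Z$ be the span of the $r2^l$ vectors with
$\ell_j>h$. For a cell $c$, put $E_c=\pi_Z(P\one_c)$. As in
Lemma~\ref{lem:rank}, $\dim E_c=r$, and $E_c\perp E_{c'}$ whenever the centers of
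$c$ and $c'$ are at least $h$ apart.

Let $I$ be a dyadic interval of length $h$, and let $c\subset I$. Choose the
first cell of each dyadic interval of length $h$ to the left of $I$, and the last
cell of each one to the right. Together with $c$, these give $2^l$ mutually
orthogonal spaces, which fill $Z$. Hence $E_c$ is the same for all $c\subset I$.

Given $u\in Z$, let $p\in P$ agree with $u$ on one cell of $I$. Then $u-p\in Z$
is orthogonal to $E_c$ for that cell, and so for every cell of $I$. Thus $u=p$ on
$I$. Comparing dimensions gives $Z=V_{2^l}$.

It follows that the vectors of length $1$ span $V_2$. For $1\le l<J$, those of
length $2^{-l}$ span $\bigoplus_{|I|=2^{-l}}W_I$. Each of the latter lies in a
single $W_I$, since otherwise its support would be too long.
\end{proof}

\subsection{A lower bound among $\OG(n)$}
For arbitrary supports we replace the equally spaced points by random cells.

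\begin{thm}
\label{thm:lower}
For $0\le k\le r$ and every $B\in\OG(n)$,
\[
 \Cost_0(B)\ \ge\ r(1+H_{M-1})\ >\ r\ln M .
\]
\end{thm}
\begin{proof}
Order the cells at random, and let $A_m$ consist of the first $m$. For a set $S$
of $s\ge1$ cells,
\begin{equation}
\label{eq:haldane}
 \sum_{m=2}^M\frac{\Pr\{\#(S\cap A_m)\ge2\}}{m(m-1)}=\frac{s-1}{M}.
\end{equation}
This is clear for $s=1$. For $s\ge2$, let $\tau$ be the position of the second
member of $S$. The left side is $E[1/(\tau-1)]-1/M$. Since
$\Pr\{\tau=m\}=(m-1)\binom{M-m}{s-2}/\binom Ms$, we get $E[1/(\tau-1)]=s/M$. (This
is the finite-population form of Haldane's inverse sampling identity
\cite{HALDANE}.)

Sum \eqref{eq:haldane} over the $rM$ active sets. By \eqref{eq:cost} and
Lemmas~\ref{lem:active} and~\ref{lem:rank},
$\Cost_0(B)-r\ge\sum_{m=2}^Mr/(m-1)$.
\end{proof}

\subsection{Bases sparser than Alpert's}
The first improvement uses three intervals, with one vector that skips the middle
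one.

\begin{lem}
\label{lem:three}
Let $k\le r-2$, and let $I_1,I_2,I_3$ be consecutive intervals of cells with
union $I$. The space $(\bigoplus_iP\one_{I_i})\ominus P\one_I$ has an orthonormal
basis in which $r-1$ vectors are active only in $I_1\cup I_2$, one only in
$I_2\cup I_3$, one only in $I_1\cup I_3$, and $r-1$ only in $I$.
\end{lem}
\begin{proof}
For a linear functional $\xi$ on $P$, define $\xi^i\in P$ by
$\int_{I_i}\xi^ip=\xi(p)$ for all $p\in P$. Then
$u_{ii'}(\xi)=\xi^i\one_{I_i}-\xi^{i'}\one_{I_{i'}}$ is orthogonal to $P$. We
first find $\zeta\ne0$ with
\begin{equation}
\label{eq:zeta}
 \zeta(P_k)=0,\qquad\int_{I_2}\zeta^1\zeta^3=0 .
\end{equation}

Let $z_1>\dots>z_r$ be the Gauss quadrature nodes of $I_1$. Let $\alpha$ and
$\beta$ be the $k$th divided differences at $z_1,\dots,z_{k+1}$ and at
$z_2,\dots,z_{k+2}$. Both annihilate $P_k$. Evaluation at $z_a$ is represented on
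$I_1$ by a positive multiple of the $a$th Lagrange polynomial, whose sign inside
$I_2$ is $(-1)^{a-1}$. The weight of $z_a$ has sign $(-1)^{a-1}$ in $\alpha$ and
$(-1)^a$ in $\beta$. Hence $\alpha^1>0>\beta^1$ inside $I_2$.

Let $p_0,\dots,p_{r-1}$ be the orthonormal polynomials of $I_3$, signed so as to
be positive to the left of $I_3$. Their zeros lie in $I_3$. Hence $\alpha(p_m)$
and $\beta(p_m)$ have sign $(-1)^k$ for $m\ge k$, and they vanish for $m<k$.
Since $\xi^3=\sum_m\xi(p_m)p_m$, both $\alpha^3$ and $\beta^3$ have sign $(-1)^k$
inside $I_2$.

The quadratic form in \eqref{eq:zeta} thus has opposite signs at $\alpha$ and
$\beta$. These functionals are therefore linearly independent, and the segment
between them contains the required $\zeta$.

Now define $\lambda(p)=\int_{I_2}\zeta^1p$, so that $\lambda^2=\zeta^1$ (the
superscripts are still indices). For each $\xi$ in the $(r-1)$-dimensional space
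$\{\xi:\xi(\zeta^1)=0\}$,
\begin{gather*}
 \langle u_{12}(\xi),u_{13}(\zeta)\rangle=\xi(\zeta^1)=0,\qquad
 \langle u_{12}(\xi),u_{23}(\lambda)\rangle=-\xi(\zeta^1)=0,\\
 \langle u_{23}(\lambda),u_{13}(\zeta)\rangle=\lambda(\zeta^3)=0 .
\end{gather*}
This yields $r+1$ orthonormal vectors, which we complete by $r-1$ others. Both
pieces of $u_{13}(\zeta)$ are orthogonal to $P_k$, so Lemma~\ref{lem:active}
gives the stated active sets.
\end{proof}

\begin{thm}
\label{thm:three}
If $k\le r-2$, then
\[
 \limsup_{M\to\infty}\frac{\Cost^\star(M)}{\ln M}\le\inf_{0<\gamma<1}\theta(\gamma)
 <\frac r{\ln2},\qquad
 \theta(\gamma)=\frac{2r-1-(r-2)\gamma}{\gamma\ln\frac1\gamma+(1-\gamma)\ln\frac2{1-\gamma}} .
\]
In particular, for all large dyadic $M$, no BSB is local.
\end{thm}
\begin{proof}
Let $T(M)$ be the least total number of active cells in an orthonormal basis of
$V_M\ominus P$, with $T(1)=0$. Then $\Cost^\star(M)\le r+T(M)/M$. Fix $\gamma$
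and $\theta'>\theta(\gamma)$. Write $M=a+b+c$ with $a,b=(1-\gamma)M/2+O(1)$. For
large $M$, Lemma~\ref{lem:three} gives
\begin{align*}
 T(M)-T(a)-T(b)-T(c)&\le(2r-1-(r-2)\gamma)M+O(1)\\
 &\le\theta'\,(M\ln M-a\ln a-b\ln b-c\ln c).
\end{align*}
By induction, $T(M)\le\theta'M\ln M+CM$ for some $C$. Finally,
$\theta(1/2)=r/\ln2$, and the derivative of $\ln\theta$ at $1/2$ is $4/(3r)\ne0$.
The last assertion follows from Theorem~\ref{thm:local}.
\end{proof}

\begin{rem}
Take $k=0$, $r=2$, and rescale three equal cells to have centers $-1,0,1$. If
$\zeta$ is evaluation at $z$, the integral in \eqref{eq:zeta} is $157-132z^2$.
The choice $z=-\sqrt{157/132}$ gives a basis of cost $5=r(1+H_2)$. By
Theorem~\ref{thm:lower}, it is an exact BSB for $M=3$. Iterating it costs
$3/\log_23\approx1.893$ coefficients per octave, against $2$ for Alpert's basis.
\end{rem}

\begin{cor}
\label{cor:p}
Let $k\le r-2$, and let $M$ be a sufficiently large power of two. There is
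$p_0=p_0(r,k,M)>0$ such that no Alpert basis minimizes $\Cost_p$ for
$0\le p<p_0$.
\end{cor}
\begin{proof}
For fixed $B$, we have $\Cost_p(B)\to\Cost_0(B)$ as $p\downarrow0$. If
$B_\nu\to B$ and $p_\nu\downarrow0$, Fatou's lemma gives
$\liminf\Cost_{p_\nu}(B_\nu)\ge\Cost_0(B)$. So every limit point of minimizers of
$\Cost_p$, as $p\downarrow0$, minimizes $\Cost_0$. The Alpert bases form a compact
set containing no such point.
\end{proof}

\subsection{The optimal constant for large $r$}
We now show that Theorem~\ref{thm:lower} is asymptotically sharp.

\begin{thm}
\label{thm:sharp}
For all integers $q\ge2$ and $s$ with $q+k+1<s\le r$,
\begin{equation}
\label{eq:sharp}
 \limsup_{M\to\infty}\frac{\Cost^\star(M)}{\ln M}\le
 \frac{(r+(q-1)!)H_{q-1}+qs}{\ln q}+\frac{r(q+k+1)}{s\ln2}.
\end{equation}
Consequently, for each $\eta>0$ there is $K_\eta$ such that $r\ge K_\eta(k+1)$
implies
\[
 r\le\liminf_{M\to\infty}\frac{\Cost^\star(M)}{\ln M}
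 \le\limsup_{M\to\infty}\frac{\Cost^\star(M)}{\ln M}<(1+\eta)\,r .
\]
\end{thm}

The main step separates a $d$-dimensional space into $q$ intervals at a cost of
$dH_{q-1}$ per location, where repeated halving costs $d\log_2q$. This step
requires the space to have most of its energy in auxiliary directions. We shall
arrange that these directions have very small supports.

Given a space $\cH$, call a subspace $\Phi$ \emph{$\epsilon$-light} on $\cH$ if
$\|\pi_\cH f\|\le\epsilon\|f\|$ for all $f\in\Phi$. The following lemma is proved
in Appendix~\ref{app:split}.

\begin{lem}
\label{lem:split}
Let $d$ be a multiple of $(q-1)!$. Let $\cH=\cH_1\oplus\dots\oplus\cH_q$, $\cR$
and $\cF$ be mutually orthogonal, with $\dim\cR=d$ and $\dim\cF=d(q-1)$. Let
$\Phi\subset\cH\oplus\cR$ have dimension $d$ and be $\epsilon$-light on $\cH$,
where $q^q\epsilon\le1/2$. Then there are orthogonal decompositions
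\[
 \cR\oplus\cF=\bigoplus_{i=1}^q\cR_i,\qquad\Phi\oplus U=\bigoplus_{i=1}^q\Phi_i
\]
with the following properties. Each $\Phi_i\subset\cH_i\oplus\cR_i$ is
$q^q\epsilon$-light on $\cH$, and $\dim\Phi_i=\dim\cR_i=d$. The space $U$ has an
orthonormal basis in which, for each $i$, at most $dH_{q-1}$ vectors have a
nonzero component in $\cH_i$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $M$ be large, and let $d$ be the least multiple of $(q-1)!$ with $d\ge r$.

\emph{Step 1: the tree and the auxiliary vectors.}
The intervals of level $l$ have endpoints $\lfloor iM/q^l\rfloor/M$,
$0\le i\le q^l$. Each has $q$ children at level $l+1$. Stop at the largest $l_1$
with $M/q^{l_1}\ge\ln M$, and call the intervals of that level \emph{leaves}.
There are $O(M/\ln M)$ intervals in the tree, and each leaf has $O(\ln M)$ cells.
Let $V=\bigoplus_{I\text{ leaf}}P\one_I$.

Apply Lemma~\ref{lem:alpert} to the cells of each leaf. This gives a basis of
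$V_M\ominus V$ of cost $O(\ln\ln M)$. The first round of merges supplies at least
$M/3$ vectors supported on two adjacent cells. From these, set aside disjoint
collections spanning a space $\cF_*$ of dimension $d-(r-k)$ and, for each
non-leaf $I$, a space $\cF_I$ of dimension $d(q-1)$. Only $O(M/\ln M)$ vectors
are needed. All the other vectors of this basis of $V_M\ominus V$ go into $B$
unchanged.

Fix distinct $z_1,\dots,z_{r-k}\in(0,1)$, independent of $M$, and let $J_a$ be a
leaf containing $z_a$. Let $e_a\in P\one_{J_a}$ be the normalized orthogonal
polynomial of degree $k$ on $J_a$. Put
\[
 \cE=\operatorname{span}\{e_a\},\qquad\cB=V\ominus\cE ,
\]
and let $\cB_I$ consist of the members of $\cB$ supported in $I$. By Rodrigues'
formula, for $f\in P$ we have
$\langle f,e_a\rangle=c_k|J_a|^{k+1/2}f^{(k)}(x_a)$, with some $x_a\in J_a$ and
a constant $c_k\ne0$. The polynomial $f^{(k)}\in P_{r-k}$ is determined by its
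values at these $r-k$ separated points. Therefore, for some $c>0$,
\begin{equation}
\label{eq:slack}
 \|\pi_\cE f\|\ge cM^{-k-1/2}\|f\|\qquad(f\in P\ominus P_k).
\end{equation}

\emph{Step 2: making the background light.}
Put $l_0=\lceil\frac{q+k+1}{s}\log_qM\rceil$, which is less than $l_1$ for large
$M$. Define the increasing spaces
\[
 \cM^l=\bigoplus_{I\text{ of level }\max(l,l_0)}\pi_\cB(P_s\one_I),
 \qquad0\le l\le l_1 .
\]
The summand indexed by $I$ lies in $\cB_I$. Also $P_k\subset\cM^0$. For the root
$I=[0,1]$, set
\[
 \Phi_I=(\mathrm{Id}-\pi_{\cM^0})(P\ominus P_k)\oplus\cF_*,\qquad
 \cR_I=\cE\oplus\cF_* .
\]
For $f\in P\ominus P_k$, the $\cE$-component of $f-\pi_{\cM^0}f$ is $\pi_\cE f$.
Its $\cB$-component has norm $\operatorname{dist}(\pi_\cB f,\cM^0)$. By Taylor's
theorem on the intervals of level $l_0$, this is
$O(q^{-l_0s})\|f\|=O(M^{-q-k-1})\|f\|$. In view of \eqref{eq:slack}, the root
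space has dimension $d$ and is $\epsilon$-light on $\cB$, with
$\epsilon=O(M^{-q-1/2})$. In particular $q^{ql_1}\epsilon\le M^q\epsilon\le1/2$.

Put into $B$ a basis of $\pi_{\cM^0}P\oplus\Phi_{[0,1]}$. This space contains $P$
and costs at most $r+d$. All later vectors will be orthogonal to $P$. Next add
the basis of $\cM^0\ominus\pi_{\cM^0}P$ given by Lemma~\ref{lem:alpert}. Its cost
is at most
\begin{equation}
\label{eq:start}
 s+r\lceil l_0\log_2q\rceil=\frac{r(q+k+1)}{s\ln2}\ln M+O(1).
\end{equation}

\emph{Step 3: descending the tree.}
We maintain the following statement at level $l$. The vectors chosen from Step 2
onward form an orthonormal basis of
\[
 \cM^l\oplus\bigoplus_{I\text{ of level }l}\Phi_I .
\]
Here $\Phi_I\subset\cB_I\oplus\cR_I$ is $q^{ql}\epsilon$-light on $\cB$, and
$\dim\Phi_I=\dim\cR_I=d$. The $\cR_I$ form an orthogonal decomposition of the sum
of $\cE$, $\cF_*$ and all $\cF_{I'}$ of earlier levels. Each $\cR_I$ involves
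only $\cE$, $\cF_*$ and the $\cF_{I'}$ of the ancestors of $I$. This holds for
$l=0$. For $l<l_1$ we perform two operations on each $I$ of level $l$.

(a) Let $\cN_I=(\cM^{l+1}\ominus\cM^l)\cap\cB_I$. It is zero for $l<l_0$ and
always has dimension at most $qs$. Put $\Phi_I'=(\mathrm{Id}-\pi_{\cN_I})\Phi_I$.
This projection keeps the $\cR_I$-component of each vector and does not enlarge
its $\cB$-component. So the dimension and the lightness bound are preserved. Add
to $B$ a basis of $(\cN_I\oplus\Phi_I')\ominus\Phi_I$, which has at most $qs$
members.

(b) Let $I_1,\dots,I_q$ be the children of $I$, and put
$\cH_i=\cB_{I_i}\cap(\cM^{l+1})^\perp$. Then
$\Phi_I'\subset\bigoplus_i\cH_i\oplus\cR_I$. Apply Lemma~\ref{lem:split} to
$\Phi_I'$, $\cR_I$ and $\cF_I$. This defines $\Phi_{I_i}$ and $\cR_{I_i}$. Add
the basis of $U$ to $B$.

For different $I$, these operations take place in the mutually orthogonal spaces
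$\cB_I\oplus\cR_I\oplus\cF_I$. The statement therefore holds at level $l+1$.

Finally, for each leaf $I$, add a basis of
$(\cB_I\oplus\cR_I)\ominus(\pi_\cB(P_s\one_I)\oplus\Phi_I)$. It has at most $r$
members. Now $B$ is an orthonormal basis of $V_M$.

\emph{Step 4: the cost.}
A vector added at $I$ in Step 3 is the sum of a member of $\cB_I$ and an
auxiliary part. The latter is a combination of the $e_a$ and of $O(\ln M)$
two-cell vectors, all orthogonal to $P_k$. The whole vector is orthogonal to $P$,
so its $\cB_I$-part is also orthogonal to $P_k$. By Lemma~\ref{lem:active}, it is
active only in $I$ and in $O(\ln M)$ auxiliary cells. There are $O(M/\ln M)$ such
vectors, so the auxiliary cells contribute $O(1)$ to \eqref{eq:cost}.

In (b) we can say more. Each member of $\cH_i$ lies in $\cB$ and is orthogonal
to $\pi_\cB(P_s\one_{I_i})\subset\cM^{l+1}$. It is therefore orthogonal to $P_k$.
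Apart from the auxiliary cells, a vector from (b) is thus active only in those
children $I_i$ where its $\cH_i$-component is nonzero.

Consequently Step 3 costs at most $l_1(dH_{q-1}+qs)+O(1)$. We have
$l_1\le\log_qM$ and $d\le r+(q-1)!$. Adding \eqref{eq:start} and the
$O(\ln\ln M)$ from Step 1 proves \eqref{eq:sharp}.

For the last assertion, fix $q$ with $H_{q-1}/\ln q<1+\eta$, and take
$s=\lceil\sqrt{r(k+1)}\,\rceil$. This is admissible when $r/(k+1)$ is large. As
$r/(k+1)\to\infty$, the right side of \eqref{eq:sharp} divided by $r$ tends to
$H_{q-1}/\ln q$. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{The sampled spike process}
We now return to the setting of \cite{SAITO}. Let $n=rM$, and choose nodes
$t_i\in((i-1)/n,i/n)$. Consider the vector in $\R^n$ with entries
\begin{equation}
\label{eq:sampled}
 X_i=Q(t_i)+g\,\one_{\{i=\omega\}},\qquad\omega\text{ uniform in }\{1,\dots,n\}.
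\end{equation}
This is the generalized spike process plus a polynomial trend. The active set
$S_j$ of $u_j$ is now its support if $u_j$ is orthogonal to the sampled
polynomials, and $\{1,\dots,n\}$ otherwise. The cost is
$\Cost_0=\frac1n\sum_j\#S_j$.

A vector may now use a single sample from a cell, so Theorem~\ref{thm:lower}
does not transfer directly. We show that one generic sample imposes as many
constraints as a whole cell. The conditioning step below is an algebraic version
of the entropy arguments of Montanari \cite{MONT} and Raghavendra and Tan
\cite{RT}.

\begin{thm}
\label{thm:sampled}
For the process \eqref{eq:sampled}, the upper bounds of
Theorems~\ref{thm:three} and~\ref{thm:sharp} hold with $k=0$, uniformly in the
nodes. If the nodes are algebraically independent over $\mathbb Q$, as almost
every choice is, then every $B\in\OG(n)$ satisfies
\[
 \Cost_0(B)\ge r\ln n-4r\ln\ln n-O(1).
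\]
\end{thm}
\begin{proof}
For the upper bounds, replace Lebesgue measure by
$\mu=\frac1n\sum_i\delta_{t_i}$. Each cell has $r$ nodes, so $V_M$ becomes
$\R^n$, and counting active cells bounds the cost from above.
Lemma~\ref{lem:three} used only Gauss quadrature and the location of the zeros
of orthogonal polynomials, which remain valid for $\mu$. (On a single cell the
quadrature nodes are the samples.) In Theorem~\ref{thm:sharp} the Taylor estimate
is unchanged. Inequality \eqref{eq:slack} follows from
$\langle f,e_a\rangle=\mu(J_a)^{1/2}f(x_a)$ for some $x_a\in J_a$. The other
steps do not depend on the measure.

For the lower bound, put $D=\max(\Cost_0(B),3)$. We may assume that $n$ is large
and $D\le r\ln n$. The rows $x_i=(u_j(i))_j$ are mutually orthogonal and have at
most $D$ nonzero entries on average. Expanding the sampled monomials in $B$ gives
an $r\times n$ matrix $\Gamma$ with
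\[
 \Gamma x_i=(1,t_i,\dots,t_i^{r-1})^T .
\]
Only the columns indexed by background vectors are nonzero. Their number is
between $r$ and $D$.

For $T\subset\{1,\dots,n\}$, let $\mathbb K_T$ be the field generated by the
entries of $\Gamma$ and of the $x_i$ with $i\in T$. Let $\rho(T)$ be its
transcendence degree over $\mathbb Q$. Then $\rho(\emptyset)\le rD$, and
$\rho(i\,|\,T):=\rho(T\cup\{i\})-\rho(T)$ is nonincreasing in $T$. Order the
indices at random, and let $T_a$ consist of the first $a$. The numbers
$\Delta_a=E[\rho(T_{a+1})-\rho(T_a)]$ are nonincreasing and lie in $[0,D]$.

Put $L=\lceil D^2\rceil$ and $m_0=\lfloor n/(8D^4)\rfloor$, and fix
$2\le m\le m_0$. Some $a\in\{0,m,\dots,(L-1)m\}$ satisfies
$\Delta_a-\Delta_{a+m}\le1/D$. Set $T=T_a$ and $A=T_{a+m}\setminus T$. Thus $A$ is
a uniformly random set of size $m$. Call $i\in A$ \emph{good} if
\[
 \rho(i\,|\,T)=\rho(i\,|\,T\cup A\setminus\{i\})
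 \quad\text{and}\quad t_i\text{ is transcendental over }\mathbb K_T .
\]
For a random member of $A$, the first condition fails with probability at most
$1/D$. Indeed, the difference of its two sides is a nonnegative integer with mean
$\Delta_a-\Delta_{a+m-1}$. At most $\rho(T)$ nodes are algebraic over
$\mathbb K_T$. So the second condition fails with probability at most
\[
 \frac{(r+a)D}{n-a}\le\frac{4LmD}{n}\le\frac1D .
\]
The expected number of good indices is therefore at least $m(1-2/D)$.

Let $\mathbb L$ be the field of real numbers algebraic over $\mathbb K_T$. For a
good $i$, write $x_i=\sum_b\alpha_{ib}v_{ib}$, where $v_{ib}\in\mathbb L^n$ and
the $\alpha_{ib}$ form a basis of the $\mathbb L$-span of the entries of $x_i$.
Let $E_i$ be the real span of the $v_{ib}$. Its members vanish wherever $x_i$
does. Moreover $\Gamma E_i=\R^r$, since otherwise $t_i$ would satisfy a nonzero
polynomial over $\mathbb L$.

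For distinct good $i$ and $i'$, the fields $\mathbb L(x_i)$ and
$\mathbb L(x_{i'})$ are algebraically independent over $\mathbb L$, by the first
condition. They are regular extensions, because $\mathbb L$ has characteristic
zero and is algebraically closed in $\R$. A regular extension is linearly
disjoint from any extension algebraically independent of it
\cite[Ch.~VIII, \S4]{LANG}. Hence the products $\alpha_{ib}\alpha_{i'b'}$ are
linearly independent over $\mathbb L$. Expanding $\langle x_i,x_{i'}\rangle=0$
gives $E_i\perp E_{i'}$.

Now restrict the $E_i$ to the coordinates $j$ with $\#(S_j\cap A)\ge2$. They stay
mutually orthogonal. Each keeps dimension at least $r$, since $\Gamma$ uses only
background coordinates. Thus
\[
 \sum_j\Pr\{\#(S_j\cap A)\ge2\}\ge rm(1-2/D).
\]
Divide by $m(m-1)$, sum over $m\le m_0$, and use \eqref{eq:haldane} with $n$ in
place of $M$. We get $D\ge r(1-2/D)H_{m_0-1}$, and so
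$r\ln m_0\le D^2/(D-2)\le D+6$. Since $m_0\ge n/(16r^4\ln^4n)$, the theorem
follows.
\end{proof}

\section{Discussion}
\label{sec:disc}
For these processes, sparsity together with locality determines a wavelet basis.
The dyadic tree, the nested supports and the piecewise polynomial shapes in
Theorem~\ref{thm:local} are all consequences of optimality. Sparsity alone
selects something else when $k\le r-2$. For backgrounds of high degree, the best
possible saving tends to $1-\ln2$, or about $31\%$. The case of a spike on a
constant background gives no hint of this, since there the Haar basis is optimal.

The two logarithms come from the same rank inequality. Intervals can be tested
with equally spaced points, and this gives $\log_2$. General sets are tested
with random points, and this gives $\ln$. Theorem~\ref{thm:sharp} shows that for
large $r$ the second test loses nothing to leading order.

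Our results count exact zeros. The bases in Theorem~\ref{thm:sharp} have very
small nonzero components and need very large $M$, so we do not propose them as
practical transforms. Corollary~\ref{cor:p} reaches positive $p$ only below a
threshold that depends on $M$.

Several questions remain open. The first is the optimal coefficient of $\ln M$
for fixed $r$. For $(k,r)=(0,2)$, our bounds are $2$ and $3/\ln3\approx2.73$. The
second is whether Alpert's basis is optimal among all of $\OG(n)$ when
$k\ge r-1$ and $r\ge2$. For Meyer's ramp in its Gaussian form, we have shown that
it is optimal among local bases and within a factor $1/\ln2$ of optimal in
general. The third is whether the lower bound of Theorem~\ref{thm:sampled} holds
for exactly equispaced samples.

\appendix
\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}
\begin{proof}
Write $\pi_i=\pi_{\cH_i}$. Put $\epsilon_q=\epsilon$ and
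$\epsilon_{m-1}=(m+1)\epsilon_m$. Then
$\epsilon_1=(q+1)!\,\epsilon/2\le q^q\epsilon\le1/2$, and $m\epsilon_m\le1/2$ for
all $m$.

For $m=q,q-1,\dots,1$ we construct a space $\Psi_m\supset\Phi$ with two
properties.
\begin{enumerate}
\item It is $\epsilon_m$-light on $\cH$ and lies in $\cH\oplus\cR'$. Here $\cR'$
is the sum of $\cR$ and the part of $\cF$ used so far, and
$\dim\cR'=\dim\Psi_m$.
\item It has an orthonormal basis labelled by the $m$-element subsets
$\Lambda\subset\{1,\dots,q\}$. Each label occurs $n_m=d/\binom{q-1}{m-1}$ times.
A vector labelled $\Lambda$ has no component in $\cH_i$ for $i\notin\Lambda$.
\end{enumerate}
We start with $\Psi_q=\Phi$.

Suppose that $\Psi_m$ is given and $m\ge2$. The number
$n_m=\frac d{(q-1)!}(m-1)!\,(q-m)!$ is divisible by $m-1$. Divide the basis into
groups $\nu$, each consisting of $m-1$ vectors with a common label
$\Lambda_\nu$. In the span of group $\nu$, choose the vertices $F_{\nu,i}$,
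$i\in\Lambda_\nu$, of a regular simplex with
$\langle F_{\nu,i},F_{\nu,i'}\rangle=\delta_{ii'}-1/m$. Define
\[
 h_\nu=-\sqrt m\sum_{i\in\Lambda_\nu}\pi_iF_{\nu,i} .
\]
For fixed $i$, the $F_{\nu,i}$ are orthogonal and have norm at most $1$. So for
any real numbers $c_\nu$, lightness gives
\begin{equation}
\label{eq:hnorm}
 \Big\|\sum_\nu c_\nu h_\nu\Big\|^2
 =m\sum_i\Big\|\pi_i\!\sum_{\nu:\,i\in\Lambda_\nu}\!c_\nu F_{\nu,i}\Big\|^2
 \le m^2\epsilon_m^2\sum_\nu c_\nu^2 .
\end{equation}

By property 1, $\Psi_m=\{x+Tx:x\in\cR'\}$ for a linear map $T:\cR'\to\cH$ with
$\|T\|\le1$. The vectors $v_\nu=h_\nu-T^*h_\nu$ are orthogonal to $\Psi_m$. By
\eqref{eq:hnorm}, their Gram matrix $\Sigma$ has norm at most
$2m^2\epsilon_m^2\le1/2$. Take unused orthonormal vectors $f_\nu\in\cF$, one for
each group, and put
\[
 u_\nu=v_\nu+\sum_{\nu'}\big((\mathrm{Id}-\Sigma)^{1/2}\big)_{\nu\nu'}f_{\nu'} .
\]
The $u_\nu$ are orthonormal and orthogonal to $\Psi_m$, and
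$\pi_\cH u_\nu=h_\nu$. Let $\Psi_{m-1}=\Psi_m\oplus\operatorname{span}\{u_\nu\}$.
By \eqref{eq:hnorm} it is $(m+1)\epsilon_m$-light, so property 1 holds.

The vectors
\[
 F_{\nu,i}+u_\nu/\sqrt m\qquad(i\in\Lambda_\nu)
\]
form an orthonormal basis of $\Psi_{m-1}$. By the choice of $h_\nu$, the vector
indexed by $(\nu,i)$ can be given the label $\Lambda_\nu\setminus\{i\}$. Each set
of size $m-1$ then occurs $(q-m+1)n_m/(m-1)=n_{m-1}$ times. This is property 2.

Since $\dim\Psi_m=dq/m$, the whole process uses exactly the $d(q-1)$ dimensions
of $\cF$. At stage $m$, each index $i$ lies in the labels of $d$ vectors, and
hence of $d/(m-1)$ groups. So over all stages at most
$\sum_{m=2}^qd/(m-1)=dH_{q-1}$ of the $u_\nu$ have a component in $\cH_i$. Let
$U$ be the span of all the $u_\nu$.

Finally, let $\Phi_i$ be the span of the $d$ vectors of $\Psi_1$ labelled
$\{i\}$, and put $\cR_i=\pi_{\cR\oplus\cF}\Phi_i$. Lightness gives
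$\dim\cR_i=d$. The $\Phi_i$ are mutually orthogonal, and so are their
$\cH$-components. Hence the $\cR_i$ are mutually orthogonal, and they fill
$\cR\oplus\cF$.
\end{proof}

\end{document}
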